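# Multiple Kernel Learning from Dependent Noisy Labels: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple kernel learning when the label errors of different examples are dependent. Suppose that the true labels are separated with margin $\gamma$, and that the error on each example may depend on an unknown fraction $\rho$ of the other errors. We show that efficient learning has a sharp threshold at $\rho=\gamma^2$. Below the threshold, we give a polynomial time algorithm that attains the error guarantees known for independent noise, even when the noise rate varies with the instance. The number of kernels costs only polylogarithmic factors. Above the threshold, polynomial time algorithms cannot beat random guessing by any constant, even with one kernel and with every label flipped with the same, arbitrarily small, constant probability. The lower bound assumes the subexponential hardness of learning parity with noise, and is unconditional for statistical query algorithms.

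## 1. Introduction

Multiple Kernel Learning (MKL) (Lanckriet et al., 2004) finds a combination of given kernels together with a large margin classifier for that combination. Its training labels often come from annotators or from automatic rules. Such labels contain errors, and the errors are rarely independent: one faulty rule mislabels many related examples at once.

Yang et al. (2012) posed the problem of MKL from noisy labels without an independence assumption, and proposed a convex formulation based on chance constraints. Their analysis does not settle when the problem can be solved. It passes through McDiarmid's inequality, which requires independence, and their Lemma 1 fails when all the noise indicators coincide. The algorithms developed since then for arbitrary instance distributions and constant noise rates assume independent errors. This leaves a basic question: how much dependence can an efficient learner tolerate?

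In this work, we answer the question up to a factor $\gamma^{o(1)}$, where $\gamma$ is the margin. We say that the noise has *dependence level* $\rho$ if each error is independent of all the errors outside a neighborhood containing a fraction $\rho$ of the sample. The neighborhoods are unknown to the learner. Fix $\delta>0$, let each label be flipped with a constant probability $q\in(0,1/2)$, and let the numbers of kernels and examples be polynomial in $1/\gamma$. As $\gamma\to0$, we prove the following.

- If $\rho\le\gamma^{2+\delta}$, a polynomial time algorithm achieves error tending to $0$.
- If $\rho\ge\gamma^{2-\delta}$, then under a standard cryptographic assumption, the best worst-case error achievable in polynomial time tends to $1/2$.

The barrier is computational, since exhaustive search achieves error about $2q$ under any dependence. The key idea of the algorithm is to randomize the optimization of a non-convex loss, so that the weight of an example reveals little about the errors in its neighborhood. The key idea of the lower bound is to split the label into many encrypted shares, so that a few flips suffice to hide any one share and no example has to be flipped often.

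## 2. Related Work

Our work is closely related to learning linear classifiers from noisy labels. Independent flips of a common rate (Angluin & Laird, 1988) can be tolerated in polynomial time (Blum et al., 1998). For independent flips of instance dependent rate at most $q$, known as Massart noise, Diakonikolas et al. (2019) achieve error $q+\epsilon$ on the noisy labels. This is essentially optimal for efficient statistical query algorithms (Nasser & Tiegel, 2022). Building on Chen et al. (2020), both Chandrasekaran et al. (2024) and Diakonikolas & Zarifis (2024) obtain this error from $\widetilde O(\gamma^{-2}\epsilon^{-2})$ examples, by weighting each example with the inverse of its current margin. We borrow this weighting. Running their algorithms on a random subsample that contains no two neighbors requires $\rho\lesssim\gamma^4$.

Our work is also related to hardness results for adversarial noise (Daniely, 2016; Tiegel, 2023). There the examples to be corrupted are determined by the target, and no bound is placed on the probability that a given example is flipped. These results therefore do not apply to our model. We do use their approach of approximating a hard function by a polynomial on most inputs, which for parities goes back to Aspnes et al. (1994). Our statistical query argument follows Blum et al. (1994).

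Finally, dependency neighborhoods are standard in concentration and generalization bounds (Janson, 2004; Usunier et al., 2005), which do not address computation. Our optimizer is the private Frank–Wolfe method of Talwar et al. (2015), based on the exponential mechanism (McSherry & Talwar, 2007) and analyzed for a non-convex loss as in Lacoste-Julien (2016). The use of differential privacy to control adaptivity is due to Dwork et al. (2015), and was extended to correlated samples by Kontorovich et al. (2022). Bun et al. (2020) give a private margin learner that tolerates independent noise of a common rate.

## 3. Multiple Kernel Learning from Dependent Noisy Labels

We begin with the learning problem and the noise model. We then state the two sides of the threshold, and close the section with the algorithm and its analysis.

### 3.1. Multiple Kernel Learning with a Margin

Let $\kappa_1,\dots,\kappa_m$ be measurable kernels with $\kappa_j(\mathbf x,\mathbf x)\le1$ and separable reproducing kernel Hilbert spaces $\mathcal H_{\kappa_j}$. MKL over convex combinations of the kernels uses the class

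$$\mathcal F=\Big\{\sum_{j=1}^m f_j:\ \sum_{j=1}^m\|f_j\|_{\mathcal H_{\kappa_j}}\le1\Big\}.$$

The instances $\mathbf x_1,\dots,\mathbf x_n$ are drawn independently from an arbitrary distribution.

**Assumption 1.** *There are $\gamma\in(0,1]$ and $f^*=\sum_jf_j^*\in\mathcal F$ such that $|f^*(\mathbf x)|\ge\gamma$ almost surely. The true label is $y^*(\mathbf x)=\operatorname{sign}f^*(\mathbf x)$.*

We observe the labels $y_i=\sigma_iy^*(\mathbf x_i)$, where $\sigma_i\in\{-1,1\}$. The error of a possibly randomized classifier $h$ is $\operatorname{err}(h)=\Pr(h(\mathbf x)\ne y^*(\mathbf x))$ on a fresh instance.

### 3.2. A Threshold for the Dependence Level

**Assumption 2.** *There are $0\le q_0\le q<1/2$ and $\rho\in[1/n,1]$ such that, conditioned on $\mathbf x_1,\dots,\mathbf x_n$, the following hold for every $i$:*

1. *$q_0\le\Pr(\sigma_i=-1)\le q$;*
2. *there is a set $\mathcal N_i\ni i$ of at most $\rho n$ indices such that $\sigma_i$ is independent of the vector $(\sigma_{i'})_{i'\notin\mathcal N_i}$.*

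The learner knows $q$ and $\gamma$, but not the sets $\mathcal N_i$. Independent noise has $\rho=1/n$, and $\rho=1$ allows any dependence. We bound the noise rate of each example because a bound on the average rate alone would already include adversarial noise.

Without a limit on computation, small noise is harmless at every dependence level.

**Proposition 1.** *For any $\rho$, a function $\widehat f\in\mathcal F$ minimizing $|\{i:y_if(\mathbf x_i)<\gamma\}|$ satisfies*

$$\mathrm E[\operatorname{err}(\operatorname{sign}\widehat f)]\le2q+O\left(\sqrt{\frac{\ln(2m)}{n\gamma^2}}\right).$$

*Proof.* Comparison with $f^*$ shows that the minimum is at most the number of flips. Hence $\widehat f$ violates the margin for the true labels on at most $2qn$ examples in expectation. The claim follows from the standard margin bound, since $\mathcal F$ has Rademacher complexity $O(\sqrt{\ln(2m)/n})$ (Cortes et al., 2010). ∎

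Our first main result concerns efficient learning.

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $0<\epsilon\le1/2-q$, and*

$$\rho\le\frac{c_0\,\epsilon^3\gamma^2}{\ln^2(2mn)}.\tag{1}$$

*Then Algorithm 1 runs in time polynomial in $m$ and $n$, and its output $h$ satisfies*

$$\mathrm E[\operatorname{err}(h)]\le\frac{q-q_0+22\epsilon}{1-q-q_0}.$$

**Remark:** For a common noise rate, $q_0=q$, the error is at most $22\epsilon/(1-2q)$. For $q_0=0$ it is at most $q/(1-q)+O(\epsilon)$. This is the bound on the true error implied by the guarantee $q+\epsilon$ for independent Massart noise.

For the converse we use learning parity with noise (LPN). For $s\subseteq[k]$ and $a\in\{0,1\}^k$, let $\chi_s(a)=(-1)^{\sum_{l\in s}a_l}$. An LPN sample is $(a,e\chi_s(a))$, where $a$ is uniform and $e$ is an independent sign with mean $1/2$. The key $s$ is uniform and is shared by all samples.

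**Assumption 3.** *For some $\alpha>1/2$ and all large $k$, no circuit of size $2^{k^\alpha}$ distinguishes LPN samples from uniform pairs with advantage $2^{-k^\alpha}$.*

The best known attack takes time $2^{O(k/\log k)}$ (Blum et al., 2003).

We also consider statistical query algorithms (Kearns, 1998). In our hard problems a random noise rule is drawn once, and the examples are independent given the rule. A statistical query algorithm asks for expectations of $[-1,1]$-valued functions of such an example, and receives them up to an adversarial additive tolerance.

**Theorem 2.** *Fix $q\in(0,1/2)$ and $\epsilon,\delta\in(0,1)$. For all small $\gamma$ and all $n\ge\gamma^{-2+\delta/2}$, there is a distribution over problems satisfying Assumptions 1 and 2 with*

$$m=1,\qquad q_0=q,\qquad\rho=\gamma^{2-\delta},$$

*where the kernel is linear in dimension at most $\gamma^{-2}$. On this distribution, each of the following learners has expected error at least $1/2-\epsilon$ once $\gamma$ is small enough:*

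*(a) under Assumption 3, any algorithm whose training and prediction take time polynomial in $1/\gamma$;*

*(b) unconditionally, any algorithm making at most $S$ statistical queries of tolerance $1/S$, for some $S=\exp\big(\Omega(\ln^2(1/\gamma)/(\ln\ln(1/\gamma))^3)\big)$.*

**Remark:** The learner may output any classifier. The condition on $n$ loses nothing, since fewer examples do not suffice even without noise: consider $\lfloor\gamma^{-2}\rfloor$ orthonormal instances with random labels. The bound extends to any $m$ by repeating the kernel. Theorem 2, together with Theorem 1 for $\epsilon=\gamma^{\delta/4}$, gives the threshold stated in the introduction.

### 3.3. An Efficient Learning Algorithm

Throughout this subsection $c_0$ is a sufficiently small constant. Since $\rho\ge1/n$, condition (1) implies

$$n\ge\frac{\ln^2(2mn)}{c_0\epsilon^3\gamma^2}.\tag{2}$$

We first replace the kernels by a finite dictionary. For $j\in[m]$ and $l\in[n^2]$, draw independent centered Gaussian processes $G_{j,l}$ with covariance $\kappa_j$, independently of the data. Set

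$$\psi_{j,l}(\mathbf x)=\sqrt{\kappa_j(\mathbf x,\mathbf x)}\,\operatorname{sign}G_{j,l}(\mathbf x).$$

Let $\mathcal G$ be the list of the $2mn^2$ functions $\pm\psi_{j,l}$, all bounded by $1$. The processes are sampled on the training instances using the kernel matrices. At a test instance, they are sampled from their conditional Gaussian law.

**Lemma 1.** *With probability at least $1-\epsilon$ there is $\widetilde f\in\operatorname{conv}\mathcal G$, not depending on the flips, such that $y^*(\mathbf x_i)\widetilde f(\mathbf x_i)\ge\gamma/2$ for all $i$.*

*Proof.* View $G_{j,l}$ as the isonormal process on $\mathcal H_{\kappa_j}$, and let $Z_{j,l}$ be its value at $f_j^*$. Then $Z_{j,l}\sim N(0,\|f_j^*\|^2)$ and $\mathrm E[Z_{j,l}G_{j,l}(\mathbf x)]=f_j^*(\mathbf x)$. It follows that $\mathrm E[Z_{j,l}\psi_{j,l}(\mathbf x)]=\sqrt{2/\pi}\,f_j^*(\mathbf x)$. Define

$$\widetilde f=\frac1{n^2}\sum_{l}\sum_jZ_{j,l}\psi_{j,l}.$$

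The variable $\sum_j|Z_{j,l}|$ has mean at most $\sqrt{2/\pi}$ and second moment at most $1$. By Chebyshev's inequality, the absolute values of the coefficients of $\widetilde f$ sum to at most $1$, except with probability $25/n^2$. Likewise, $|\widetilde f(\mathbf x_i)-\sqrt{2/\pi}f^*(\mathbf x_i)|\le\gamma/4$ for all $i$, except with probability $16/(n\gamma^2)$. The claim follows from (2) and $\sqrt{2/\pi}>3/4$. ∎

Next, we define the loss. Let $\beta=1-2q-2\epsilon\in[0,1]$ and

$$\lambda(z)=\frac1{\max(|z|,\gamma/4)},\qquad\phi(z)=z\lambda(z),\qquad\ell(z,y)=\int_0^z\lambda(u)\,(\beta\phi(u)-y)\,du.$$

Thus $\phi(z)$ is $4z/\gamma$ clipped to $[-1,1]$. The derivative $\ell'$ with respect to $z$ is $32/\gamma^2$-Lipschitz, and $|\ell(z,y)|\le2\ln(4e/\gamma)$ for $|z|\le1$.

---

**Algorithm 1** A Randomized Frank–Wolfe Method

1. **Input**: step size $\eta=\epsilon\gamma^2/64$ and $T=\lceil2\ln(4e/\gamma)/(\eta\epsilon)\rceil$
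2. **Initialization**: draw $\mathcal G$ and set $f^1=0$
3. **for** $t=1,\dots,T$ **do**
4. $\quad$ for each $g\in\mathcal G$, compute $S_t(g)=\frac1n\sum_i\ell'(f^t(\mathbf x_i),y_i)\,(f^t(\mathbf x_i)-g(\mathbf x_i))$
5. $\quad$ draw $g_t\in\mathcal G$ with probability proportional to $\exp(S_t(g)\ln|\mathcal G|/\epsilon)$
6. $\quad$ $f^{t+1}=(1-\eta)f^t+\eta g_t$
7. **end for**
8. **Output**: for a uniform $\tau\in[T]$, the classifier $h$ that predicts $+1$ with probability $(1+\phi(f^\tau(\mathbf x)))/2$

---

The loss is not convex, but the algorithm reaches an approximate stationary point.

**Lemma 2.** *For any training set, any dictionary and any fixed $g\in\operatorname{conv}\mathcal G$, we have $\mathrm E[S_\tau(g)]\le3\epsilon$.*

*Proof.* Let $\mathcal L(f)=\frac1n\sum_i\ell(f(\mathbf x_i),y_i)$. Since $|g_t-f^t|\le2$, smoothness gives

$$\mathcal L(f^{t+1})\le\mathcal L(f^t)-\eta S_t(g_t)+64\eta^2/\gamma^2.$$

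Summing over $t$ and using $\mathcal L(0)=0$ yields $\frac1T\sum_tS_t(g_t)\le2\epsilon$.

For a distribution $p\propto e^{bS_t}$ with entropy $H(p)$, we have $b\,\mathrm E_p[S_t]+H(p)=\ln\sum_ge^{bS_t(g)}\ge b\max_{\mathcal G}S_t$. As $H(p)\le\ln|\mathcal G|$, step 5 is within $\epsilon$ of $\max_{\mathcal G}S_t$ in conditional expectation. Finally, $S_t$ is affine, so $S_t(g)\le\max_{\mathcal G}S_t$. ∎

The weights $\lambda(f^t(\mathbf x_i))$ can be as large as $4/\gamma$, and they depend on the noisy labels. The next lemma shows that they do not concentrate on the flipped examples.

Its proof uses the composition theorem of Dwork et al. (2010). Suppose that two random sequences of length $T$ have conditional probabilities within a factor $e^{\epsilon_0}$ of each other after every history. Then for every event $E$ and every $\delta_0\in(0,1)$, their laws $P,P'$ satisfy

$$P(E)\le e^{\epsilon_1}P'(E)+\delta_0,\qquad\epsilon_1=\epsilon_0\sqrt{2T\ln(1/\delta_0)}+T\epsilon_0(e^{\epsilon_0}-1).\tag{3}$$

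**Lemma 3.** *Fix the instances and the Gaussian processes, and let $\beta_i=\mathrm E[\sigma_i]$. For every $i$ and every function $\omega$ of $(g_1,\dots,g_T,\tau)$ with values in $[0,4/\gamma]$,*

$$\big|\mathrm E[\omega\sigma_i]-\beta_i\mathrm E[\omega]\big|\le2\epsilon\,\mathrm E[\omega]+10\epsilon.$$

*Proof.* The history $g_1,\dots,g_{t-1}$ determines $f^t$. For a fixed history, changing at most $\rho n$ labels changes each $S_t(g)$ by at most $16\rho/\gamma$. The probabilities in step 5 therefore change by a factor of at most $e^{\epsilon_0}$, where $\epsilon_0=32\rho\ln|\mathcal G|/(\epsilon\gamma)$.

Take $\delta_0=\epsilon\gamma$. By (2), each of $\ln|\mathcal G|$, $\ln(4e/\gamma)$ and $\ln(1/\delta_0)$ is $O(\ln(2mn))$. Hence

$$\epsilon_0\sqrt{T\ln(1/\delta_0)}=O\left(\frac{\rho\ln^2(2mn)}{\epsilon^2\gamma^2}\right)=O(c_0\epsilon),$$

and so $\epsilon_1\le\epsilon/2$ in (3).

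Let $W(\sigma)$ be the expectation of $\omega$ when the algorithm is run with the flip vector $\sigma$. Let $\sigma^0$ be $\sigma$ with its entries in $\mathcal N_i$ set to $1$. Integrating (3) over the level sets of $\omega$ gives

$$W(\sigma)\le e^{\epsilon/2}W(\sigma^0)+4\epsilon,\qquad W(\sigma^0)\le e^{\epsilon/2}W(\sigma)+4\epsilon.$$

By Assumption 2, $\sigma^0$ is independent of $\sigma_i$. Writing $q_i=\Pr(\sigma_i=-1)\le1/2$ and using $\epsilon\le1/2$, we obtain

$$\mathrm E[\omega\mathbf 1\{\sigma_i=-1\}]\le q_i\big(e^{\epsilon/2}\mathrm E[W(\sigma^0)]+4\epsilon\big)\le(q_i+\epsilon)\mathrm E[\omega]+5\epsilon.$$

In the same way, the left side is at least $q_i(e^{-\epsilon}\mathrm E[\omega]-8\epsilon)\ge(q_i-\epsilon)\mathrm E[\omega]-5\epsilon$. The lemma follows from $\sigma_i=1-2\cdot\mathbf 1\{\sigma_i=-1\}$. ∎

**Remark:** The error in Lemma 3 is relative to $\mathrm E[\omega]$, and the slack $2\epsilon$ in $\beta$ will absorb it. Making it small in absolute terms by the same argument would require $\epsilon_1\lesssim\gamma$, and would only reach $\rho\approx\gamma^3$.

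*Proof of Theorem 1.* The running time is polynomial because $T\le n$ by (2). Fix instances and Gaussian processes for which the conclusion of Lemma 1 holds. Define

$$r_i=y^*(\mathbf x_i)\,\phi(f^\tau(\mathbf x_i))\in[-1,1],\qquad\omega_i=\lambda(f^\tau(\mathbf x_i))\,y^*(\mathbf x_i)\widetilde f(\mathbf x_i)\in[0,4/\gamma].$$

The $i$th summand of $S_\tau(\widetilde f)$ equals

$$(\beta r_i-\sigma_i)(r_i-\omega_i)=\beta\big(r_i^2+\omega_i(1-r_i)\big)+\omega_i(\sigma_i-\beta)-\sigma_ir_i.\tag{4}$$

We claim that $r_i^2+\omega_i(1-r_i)\ge1$. If $|f^\tau(\mathbf x_i)|\ge\gamma/4$, then $r_i^2=1$. Otherwise $\omega_i\ge2$, and $r_i^2+2(1-r_i)=1+(1-r_i)^2$.

Since $\beta_i\ge\beta+2\epsilon$, Lemma 3 gives $\mathrm E[\omega_i(\sigma_i-\beta)]\ge-10\epsilon$. Averaging (4) and applying Lemma 2, we get

$$\frac1n\sum_i\mathrm E[\sigma_ir_i]\ge\beta-13\epsilon=1-2q-15\epsilon.\tag{5}$$

Let $p_i=\mathrm E[(1-r_i)/2]$ be the probability that $h$ misses the true label of $\mathbf x_i$. Lemma 3 with $\omega=(1-r_i)/2$ and the bounds $1-2q\le\beta_i\le1-2q_0$ give

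$$\mathrm E[\sigma_ir_i]\le\beta_i(1-p_i)-\beta_ip_i+24\epsilon\le1-2q_0-2(1-q-q_0)p_i+24\epsilon.$$

Combining this with (5),

$$\frac1n\sum_ip_i\le\frac{q-q_0+20\epsilon}{1-q-q_0}.$$

The failure of Lemma 1 adds at most $\epsilon$.

It remains to pass to a fresh instance. The loss $(1-y^*\phi(f))/2$ is $2/\gamma$-Lipschitz in $f$ and does not involve the flips, and $\mathcal G$ is independent of the sample. By symmetrization and contraction, the expected maximum over $\operatorname{conv}\mathcal G$ of the population loss minus the empirical loss is at most $(4/\gamma)\sqrt{2\ln|\mathcal G|/n}$. This is at most $\epsilon$ by (2). ∎

## 4. Hardness above the Threshold

In this section, we prove Theorem 2. Each instance carries a hidden sign $z$, written as a sum of shares that are encrypted in $N$ groups. A linear function of the features decrypts all the shares, unless some group raises a rare alarm. An alarm forces the true label to $+1$, and this is how the true labels expose the keys. The noise suppresses the effect of the alarms of one random group. This hides the shares of that group, and with them $z$, while affecting each example with probability at most $1/N$.

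### 4.1. The Construction

For a multilinear polynomial on $\{0,1\}^k$, let $\|\cdot\|_1$ denote the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds the values of the polynomial.

**Lemma 4.** *Let $D$ be even with $2\le D\le k$, and let $\Lambda=(6k)^D$. For each $s\subseteq[k]$ there are a set $A_s\subseteq\{0,1\}^k$ of density at most $2e^{-D^2/(2k)}$ and polynomials $P_s,Q_s$, of degree at most $D$ and norm at most $\Lambda$, such that*

$$P_s=\chi_s\ \text{ and }\ Q_s=0\ \text{ outside }A_s,\qquad Q_s\ge1\ \text{ on }A_s.$$

*Proof.* Let $t=\sum_{l\in s}a_l$ and $t_0=\max(0,\lceil(|s|-D)/2\rceil)$. Let $A_s$ be the event $t\notin[t_0,t_0+D-1]$. It implies $|t-|s|/2|\ge D/2$, so Hoeffding's inequality bounds its density. Set

$$P_s=(-1)^{t_0}\sum_{i<D}(-2)^i\binom{t-t_0}{i},\qquad Q_s=\binom{t-t_0}{D}.$$

Outside $A_s$, the binomial theorem gives $P_s=(-1)^t$, and $Q_s$ vanishes. On $A_s$, $Q_s$ is a positive integer because $D$ is even. Each linear factor of a binomial coefficient has norm at most $3k$, which gives the norm bounds. ∎

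We choose the parameters

$$\theta=\epsilon/2,\qquad N=\lceil1/(\theta q)\rceil,\qquad B=\lceil\theta^{-2}\rceil,\qquad M=\lceil6/\rho\rceil,$$

$$k=\left\lfloor\frac{c_1\ln^2(1/\gamma)}{(\ln\ln(1/\gamma))^3}\right\rfloor,\qquad L=32N^2B^2k,\qquad D=2\big\lceil\sqrt{k\ln k}\,\big\rceil.$$

Since $\ln\Lambda=O(\sqrt k\ln^{3/2}k)$, we can fix $c_1=c_1(\delta)>0$ so that $\Lambda^3\le\gamma^{-\delta/3}$. Note that $N$ and $B$ are constants, and that every polynomial in $1/\gamma$ is $2^{O(\sqrt k\ln^{3/2}k)}$. All $o(1)$ terms refer to $\gamma\to0$.

**Instances.** There are $M$ *regions*. Each region has $NBL$ *cells*, indexed by $(j,b,l)\in[N]\times[B]\times[L]$. We call $j$ the *group* of the cell. Every cell of every region has its own independent uniform key $s\subseteq[k]$, and the keys specify the learning problem. An instance is drawn as follows.

1. Draw a uniform region $R$, and independent uniform signs $z$ and $v_{j,b}$. Set $u=z-\sum_{j,b}v_{j,b}$.
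2. For each $(j,b)$, draw independent signs $e_{j,b,1},\dots,e_{j,b,L}$ of mean $1/2$, conditioned on $|\frac2L\sum_le_{j,b,l}-1|\le1/(2NB)$.
3. For each cell $(j,b,l)$ of region $R$, with key $s$, draw a uniform $a\in\{0,1\}^k$ and set $c=v_{j,b}\,e_{j,b,l}\,\chi_s(a)$.

The instance $\mathbf x$ consists of $R$, $u$ and all the pairs $(a,c)$. By Hoeffding's inequality, each conditioning in step 2 removes probability at most $2e^{-k}$. The conditioning ensures that

$$\Big|u+\frac2L\sum_{\text{cells}}c\,\chi_s(a)-z\Big|\le\frac12,\tag{6}$$

so $z$ is determined by $\mathbf x$ and the keys.

A cell raises an *alarm* if $a\in A_s$. The true label $y^*$ is $+1$ if some cell raises an alarm, and $z$ otherwise. An alarm occurs with probability at most $2NBL/k^2=o(1)$.

**The kernel.** We use the feature $u/(NB+1)$ and, for each cell, all multilinear monomials in $a$ of degree at most $D$, with and without the factor $c$. There are $d\le1+2NBL\Lambda$ features, each bounded by $1$. We divide them by $\sqrt d$ and place them in the $R$th of $M$ disjoint sets of coordinates. This map is injective, does not depend on the keys, and takes values in the unit ball of dimension $Md\le\gamma^{-2}$. The kernel is the inner product of these vectors.

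**Lemma 5.** *For small $\gamma$, Assumption 1 holds for every choice of keys.*

*Proof.* Consider the linear function of the features given, in each region, by

$$F(\mathbf x)=u+\frac2L\sum_{\text{cells}}c\,P_s(a)+5NB\Lambda\sum_{\text{cells}}Q_s(a).$$

Without an alarm, $|F-z|\le1/2$ by (6). With an alarm, $F\ge5NB\Lambda-(NB+1)-2NB\Lambda\ge1$. Thus $y^*F\ge1/2$ in both cases.

In each region, the coefficients of $F$ on the unscaled features have $\ell_1$ norm $O(k\Lambda^2)$. Its Hilbert space norm is therefore $O(\sqrt{Md}\,k\Lambda^2)$, which is at most $\sqrt M\Lambda^3$ for small $\gamma$. After normalization, the margin is at least $1/(2\sqrt M\Lambda^3)\ge\gamma^{1-\delta/6}/(2\sqrt7)\ge\gamma$. ∎

**The noise.** For $J\in[N]$, let $h_J(\mathbf x)=+1$ if some cell outside group $J$ raises an alarm, and $h_J(\mathbf x)=z$ otherwise. We can have $h_J(\mathbf x)\ne y^*(\mathbf x)$ only if $J$ is the unique group with an alarm. Hence the fraction $\pi(\mathbf x)$ of indices $J$ with $h_J(\mathbf x)\ne y^*(\mathbf x)$ is at most $1/N\le\theta q$.

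Each region independently draws one rule, which it applies to all of its examples.

- With probability $1-\theta$, it draws a uniform $J\in[N]$. It reports $h_J(\mathbf x)$, flipped independently with probability $q$. We call the cells of group $J$ in this region *hidden*.
- With probability $\theta$, it is *compensating*. It reports $y^*(\mathbf x)$, flipped independently with probability
$$q'(\mathbf x)=q-(1-\theta)(1-2q)\pi(\mathbf x)/\theta\in[0,q].$$

Given the keys and all the instances, the label of $\mathbf x$ is wrong with probability exactly

$$(1-\theta)\big(q+(1-2q)\pi(\mathbf x)\big)+\theta q'(\mathbf x)=q.$$

Flips in different regions are independent, so we let $\mathcal N_i$ consist of the examples in the region of $\mathbf x_i$. If some region receives more than $\rho n$ training instances, we instead flip all true labels independently with probability $q$. Assumption 2 then always holds.

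This exceptional event has probability at most $M2^{-\rho n}=o(1)$ by the Chernoff bound, since $\rho n\ge6n/M$ and $\rho n\ge\gamma^{-\delta/2}$. It changes the expected error by $o(1)$ and plays no role for statistical queries, so we ignore it below.

### 4.2. Proof of Theorem 2

Fix the rules of all regions, and the keys of all cells that are not hidden. The reported labels are computed from $z$, the alarms of cells that are not hidden, and independent coins. In particular, generating a label requires no hidden key.

Define the *null experiment* by replacing the sign $c$ of every hidden cell with a fresh uniform sign, in all training and test examples. Everything else, including the labels, is generated as before.

**Lemma 6.** *In the null experiment, any classifier $h$ chosen independently of the test example satisfies $\mathrm E[z\,h(\mathbf x)]\le\theta+\nu$, where $\nu$ is the fraction of compensating regions.*

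*Proof.* Consider a region with hidden group $J$, and condition on all the basic random variables of the example other than $z$ and $v_{J,1},\dots,v_{J,B}$. The instance depends on the remaining variables only through $z-\sum_bv_{J,b}$. The laws of this quantity for $z=1$ and $z=-1$ are a symmetric binomial law and its shift by one step. By unimodality, their total variation distance equals the largest binomial probability, which is at most $B^{-1/2}\le\theta$. The compensating regions contribute at most $\nu$. ∎

The mean of $\nu$ over the rules is $\theta$, and $y^*=z$ except with probability $o(1)$. It therefore suffices to show that $\mathrm E[z\,h(\mathbf x)]$ changes by $o(1)$ between the real and null experiments, on average over the hidden keys. This gives $\mathrm E[y^*h]\le2\theta+o(1)$, and hence

$$\mathrm E[\operatorname{err}(h)]\ge\frac12-\theta-o(1)\ge\frac12-\epsilon.$$

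We pass from the real experiment to the null experiment through at most $MBL$ hybrid steps. Each step replaces the signs of one hidden cell in all examples.

**Polynomial time algorithms.** First remove the conditioning in step 2, while still computing the labels from $z$ and the alarms by the same formulas. This changes each experiment by at most $2(n+1)NBe^{-k}=o(1)$ in total variation.

Consider the hybrid step for a hidden cell $(j,b,l)$ of some region. Suppose we are given pairs $(a,c')$ that are either LPN samples or uniform. For each training or test example in this region, put $(a,v_{j,b}c')$ in that cell, using a new pair. Generate everything else with keys of our own choice. This is possible because no label requires the key or the alarm of that cell.

LPN samples produce the hybrid before the step, and uniform pairs produce the hybrid after it. We run the learner and test whether $h(\mathbf x)=z$ on the test example. The resulting circuit has size polynomial in $1/\gamma$, which is below $2^{k^\alpha}$ for small $\gamma$. By Assumption 3, the step changes $\mathrm E[z\,h(\mathbf x)]$ by at most $2\cdot2^{-k^\alpha}$. The total change is at most $2MBL\,2^{-k^\alpha}=o(1)$, which proves (a).

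**Statistical query algorithms.** Here we keep the conditioning in step 2. Let $\Psi(\mathbf x,y,z)\in[-1,1]$ be any function that does not depend on the hidden keys. Consider the hybrid step for a cell $(j,b,l)$ of region $R_0$, with key $s$ and content $(a,c)$. On this region write $\Psi=\Psi_0+c\Psi_1$, where $\Psi_0$ and $\Psi_1$ do not involve $c$ and $|\Psi_1|\le1$.

Apart from $c$, the other variables of the example, including the reported label, are independent of $a$, and their joint law does not depend on $s$. The step therefore changes the expectation of $\Psi$ by

$$\mathrm E_a[\chi_s(a)\,w(a)],\qquad w(a)=\mathrm E\big[\mathbf 1\{R=R_0\}\,v_{j,b}\,e_{j,b,l}\,\Psi_1\mid a\big],$$

where $|w|\le1$ and $w$ does not depend on $s$. By Parseval's identity, the mean square of this change over $s$ is at most $2^{-k}$. Summing over the steps,

$$\mathrm E_{\text{hidden keys}}\big|\mathrm E_{\text{real}}[\Psi]-\mathrm E_{\text{null}}[\Psi]\big|\le MBL\,2^{-k/2}\le2^{-k/3}.\tag{7}$$

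Let $S=2^{k/8}$, and fix the coins of the learner. The oracle returns the null expectation whenever it is within $1/S$ of the real one, and the real expectation otherwise.

The run in which every answer is the null expectation does not depend on the hidden keys. By (7), Markov's inequality and a union bound over its queries, the actual run coincides with it except with probability $S^22^{-k/3}=o(1)$. Applying (7) once more to $\Psi=z\,h(\mathbf x)$, where $h$ is the output of that run, proves (b). ∎

## 5. Conclusions

In this paper, we determine how much dependence among label errors is compatible with efficient multiple kernel learning. When each error depends on a fraction of the sample sufficiently below $\gamma^2$, a randomized Frank–Wolfe method recovers the guarantees for independent noise without knowing which errors are related. When the fraction is $\gamma^{2-\delta}$, efficient learners essentially cannot beat random guessing, assuming the hardness of LPN, even though the noise rate is small, known and the same for all examples. For future work, it would be interesting to narrow the remaining window of width $\gamma^{o(1)}$. Another open problem is whether Theorem 1 survives when the neighborhoods in Assumption 2 are replaced by a bound on pairwise correlations.
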